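# A short complexity proof for a full-Newton step interior point algorithm for convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zaoui, Benterki and Khelladi proved that their full-Newton step algorithm for convex quadratic programming, started at a feasible point with $x^0=w^0=e$ and run with its default parameters, needs $O\left(\sqrt n\log\frac{n+9/2}{\varepsilon}\right)$ iterations. We give a short, self-contained proof of this theorem. The algorithm is unchanged, but we measure proximity by $\|xw/\eta-e\|$. A single estimate then gives the positivity of the iterates, their closeness to the central path and the size of the duality gap. The proof covers every strictly feasible starting point with $\|x^0w^0/\eta^0-e\|\le\frac1{10}$ and every update parameter $0<\vartheta\le\frac1{10\sqrt n}$.

**Subject Classification:** *90C20, 90C51.*

**Keywords:** *Convex quadratic programming, Primal-dual interior point method, Full-Newton step, Complexity analysis.*

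## 1. Introduction

Primal-dual interior point methods (IPMs) solve linear optimization (LO) problems in polynomial time by following the central path [13, 14]. Kojima, Mizuno and Yoshise [9] treated monotone linear complementarity problems in this way, and Monteiro and Adler [12] treated convex quadratic programming (CQP). Both works keep the complementarity products close to a common value in the Euclidean norm.

Other search directions arise when the centering equation is rewritten before it is linearized. Darvay [2] introduced this algebraic equivalent transformation (AET) for LO, and Achache [1] carried it over to CQP. Unified analyses for a class of such transformations are due to Illés, Rigó and Török [8] and, for infeasible methods, to Lee and Yun [10]. They take half the norm of the scaled right-hand side of the Newton system as the proximity measure.

In 2018, Darvay and Takács [5] obtained a different type of transformation for LO from a centering equation of Zhang and Xu [16]; see also [3]. Zaoui, Benterki and Khelladi [15] extended it to CQP. Their main result [15, Theorem 4.1] is the bound $O\left(\sqrt n\log\frac{n+9/2}{\varepsilon}\right)$ for the start $x^0=w^0=e$ and the update parameter $\vartheta=\frac1{12\sqrt n}$. Its proof, the only one we know, uses the same kind of proximity measure and passes through seven lemmas, one of them quoted from [4].

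In this paper, we derive that theorem from one lemma and an induction. Both the Newton step and the update of the barrier parameter $\eta$ act simply on the vector $u=xw/\eta$. The proximity measure of [15] is a nonlinear function of $u$, and much of the work there goes into translating between the two. We keep track of $u-e$ alone and bound it after each step in the $1$-norm, which also bounds the duality gap. The signs of the new iterates are read off from a sum and a product. We therefore need no square-root scaling, no continuity argument along the step, no lemma from [4], and no separate estimates for the smallest component or for the gap.

The tools are classical. The neighbourhood and the induction scheme come from [9, 12]. Inequality (7) below is well known; see [6, Lemma 4.1]. Identity (6) is a form of [15, (16)–(17)]. The closest analyses in the same neighbourhood are those of Gondzio [7], for inexact Newton directions with a target computed from the current duality gap, and of Ma, Végh and Vladu [11, Section 4], for a different modified Newton direction. Our contribution is to show that this elementary scheme suffices for the algorithm of [15], with its own parameters.

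Section 2 states the problem, and Section 3 recalls the direction and the algorithm. Section 4 contains the proof. Section 5 evaluates the bound on an example, and Section 6 concludes.

## 2. The problem statement

Let $G\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, let $M\in\mathbb R^{m\times n}$ have rank $m$ with $1\le m<n$, and let $r\in\mathbb R^n$ and $b\in\mathbb R^m$. We study the pair of problems

$$\min\left\{\tfrac12x^TGx+r^Tx:\ Mx=b,\ x\ge0\right\},\tag{CQP}$$

$$\max\left\{b^T\lambda-\tfrac12x^TGx:\ M^T\lambda-Gx+w=r,\ w\ge0\right\}.\tag{CQD}$$

A triple $(x,\lambda,w)$ is *strictly feasible* if

$$Mx=b,\qquad M^T\lambda-Gx+w=r,\qquad x>0,\quad w>0.\tag{1}$$

At such a triple, the two objective values differ by the duality gap $x^Tw$. The central path consists of the solutions of (1) with $xw=\eta e$, for $\eta>0$.

Here $e$ is the all-ones vector, and products, quotients, powers and inequalities of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $1$-norm, so that $\|\cdot\|\le\|\cdot\|_1$.

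## 3. The search direction

Let $(x,\lambda,w)$ be strictly feasible, let $\eta>0$, and suppose that $u=xw/\eta>e/2$. The method of [5, 15] replaces the centering equation $u=e$ by $\varphi(u)=\varphi(\sqrt u)$ with $\varphi(t)=t^2$, that is, by $u^2=u$. Linearization gives $(2u-e)(w\Delta x+x\Delta w)=\eta u(e-u)$. After division by $xw(2u-e)$, the Newton system [15, (5)] reads

$$\begin{cases}M\Delta x=0,\\ M^T\Delta\lambda-G\Delta x+\Delta w=0,\\ \dfrac{\Delta x}{x}+\dfrac{\Delta w}{w}=h,\end{cases}\qquad\text{where } h=\frac{e-u}{2u-e}.\tag{2}$$

The first two equations imply

$$\Delta x^T\Delta w=\Delta x^TG\Delta x\ge0.\tag{3}$$

The square system (2) has a unique solution. Indeed, if $h$ is replaced by $0$, then (3) becomes $-\sum_i w_i(\Delta x_i)^2/x_i\ge0$. Hence $\Delta x=\Delta w=0$, and $\Delta\lambda=0$ because $M$ has full row rank.

The full Newton step leads to

$$(x_+,\lambda_+,w_+)=(x+\Delta x,\ \lambda+\Delta\lambda,\ w+\Delta w),$$

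which still satisfies the two linear equations in (1). Figure 1 gives the algorithm of [15].

> **Input:** an accuracy $\varepsilon>0$; an update parameter $\vartheta\in(0,1)$ (default $\vartheta=\frac1{12\sqrt n}$); a strictly feasible triple $(x^0,\lambda^0,w^0)$, with $\eta^0=(x^0)^Tw^0/n$.
>
> Set $(x,\lambda,w,\eta):=(x^0,\lambda^0,w^0,\eta^0)$.
>
> **while** $x^Tw\ge\varepsilon$ **do**
> - set $\eta:=(1-\vartheta)\eta$;
> - solve (2);
> - set $(x,\lambda,w):=(x_+,\lambda_+,w_+)$.
>
> **end while**

**Figure 1.** The full-Newton step algorithm for CQP.

The input in [15] also lists a proximity parameter $\tau=\frac1{10}$. It does not enter the loop, and we return to it in Remark 4.1.

## 4. Convergence and complexity analysis

We begin with the effect of one Newton step.

**Lemma 4.1:** *Let $(x,\lambda,w)$ be strictly feasible and $\eta>0$. Suppose that $u=xw/\eta$ satisfies*

$$u\ge\tfrac9{10}e\qquad\text{and}\qquad\|u-e\|\le\tfrac29.\tag{4}$$

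*Then $(x_+,\lambda_+,w_+)$ is strictly feasible, and $u_+=x_+w_+/\eta$ satisfies*

$$\|u_+-e\|_1\le2\|u-e\|^2<\tfrac1{10}.\tag{5}$$

**Proof:** Put $p=\Delta x/x$, $q=\Delta w/w$ and $s=2u-e$. Then $p+q=h=(e-u)/s$, and $u_+=u(e+p)(e+q)=u^2/s+upq$. Therefore

$$u_+-e=\frac{(u-e)^2}{s}+upq.\tag{6}$$

For each $i$ we have $|p_iq_i|\le\frac12(p_i^2+q_i^2)=\frac12h_i^2-p_iq_i$. Multiply by $u_i$ and sum. Since $\sum_iu_ip_iq_i=\Delta x^T\Delta w/\eta\ge0$ by (3), we get

$$\|upq\|_1\le\tfrac12\sum_iu_ih_i^2.\tag{7}$$

Now $u_i=(1+s_i)/2$ and $s_i\ge\frac45$, so (6) and (7) give

$$\|u_+-e\|_1\le\sum_i\left(\frac5{4s_i}+\frac1{4s_i^2}\right)(u_i-1)^2\le\frac{125}{64}\|u-e\|^2.$$

This proves (5), because $\frac{125}{64}<2$ and $2\left(\frac29\right)^2=\frac8{81}<\frac1{10}$.

In particular, $u_+>0$. The numbers $1+p_i$ and $1+q_i$ thus have a positive product, $(u_+)_i/u_i$. They also have a positive sum, $2+h_i=(3u_i-1)/s_i$. So both are positive, which means that $x_+>0$ and $w_+>0$. ∎

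We can now prove the main result. We write $(x^k,\lambda^k,w^k)$ and $\eta^k=(1-\vartheta)^k\eta^0$ for the values after $k$ iterations.

**Theorem 4.1:** *Let $(x^0,\lambda^0,w^0)$ be strictly feasible with $\|x^0w^0/\eta^0-e\|\le\frac1{10}$, and let $0<\vartheta\le\frac1{10\sqrt n}$ and $0<\varepsilon\le(x^0)^Tw^0$. Then the algorithm in Figure 1 is well defined, all its iterates are strictly feasible, and it stops with $x^Tw<\varepsilon$ after at most*

$$\left\lceil\frac1\vartheta\log\frac{\eta^0\left(n+\frac1{10}\right)}{\varepsilon}\right\rceil\tag{8}$$

*iterations. In particular, if $x^0=w^0=e$ and $\vartheta=\frac1{12\sqrt n}$, it stops after at most $\left\lceil12\sqrt n\log\frac{n+1/10}{\varepsilon}\right\rceil$ iterations.*

**Proof:** We show by induction that each iterate is strictly feasible and that $z^k=x^kw^k/\eta^k$ satisfies $\|z^k-e\|\le\frac1{10}$. For $k=0$ this is the hypothesis. Suppose that it holds for $k$. The next direction is computed at $u=z^k/(1-\vartheta)$, for which

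$$u\ge z^k\ge\tfrac9{10}e,\qquad\|u-e\|\le\frac{\|z^k-e\|+\vartheta\sqrt n}{1-\vartheta}\le\frac{\frac1{10}+\frac1{10}}{\frac9{10}}=\frac29.\tag{9}$$

By Lemma 4.1, the next iterate is strictly feasible and $\|z^{k+1}-e\|_1<\frac1{10}$. This completes the induction.

The same $1$-norm bound gives, for $k\ge1$,

$$(x^k)^Tw^k=\eta^k\,e^Tz^k<\eta^k\left(n+\tfrac1{10}\right)\le\eta^0\left(n+\tfrac1{10}\right)\exp(-k\vartheta).\tag{10}$$

The right-hand side is at most $\varepsilon$ when $k$ is the positive integer (8). Finally, $x^0=w^0=e$ gives $\eta^0=1$ and $z^0=e$, and the last assertion follows. ∎

If $\varepsilon>(x^0)^Tw^0$, the algorithm performs no iteration. Theorem 4.1 therefore contains the bound $O\left(\sqrt n\log\frac{n+9/2}{\varepsilon}\right)$ of [15, Theorem 4.1], and it replaces $\frac92$ by $\frac1{10}$ in the explicit count behind that bound.

The proof is now complete. The next two remarks relate it to the proximity measure of [15], which in our notation is

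$$\sigma=\tfrac12\left\|\sqrt u\,h\right\|=\frac12\left\|\frac{\sqrt u\,(e-u)}{2u-e}\right\|.$$

**Remark 4.1:** For $x^0=w^0=e$ and the default $\vartheta$, the threshold $\tau=\frac1{10}$ of [15] is respected. Indeed, if $\|z^k-e\|\le\frac1{16}$, the computation in (9) gives $u\ge\frac{15}{16}e$ and $\|u-e\|\le\frac7{44}$. By (5), $\|z^{k+1}-e\|\le2\left(\frac7{44}\right)^2<\frac1{16}$, so these bounds hold at every iteration. The function $\sqrt t/(2t-1)$ decreases on $\left(\frac12,\infty\right)$ and is below $\frac87$ at $t=\frac{15}{16}$. Hence $\sigma\le\frac12\cdot\frac87\cdot\frac7{44}=\frac1{11}$ whenever a direction is computed.

**Remark 4.2:** Lemma 4.6 of [15] considers a strictly feasible point with $u>e/2$ and $\sigma<\frac1{10}$, and takes the Newton step before the update of $\eta$. Such starting points are covered as well. Relations (6) and (7) need only $u>e/2$, and $(u-e)^2/s=sh^2\le2uh^2$. Thus

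$$\|u_+-e\|_1\le\tfrac52\sum_iu_ih_i^2=10\sigma^2<\tfrac1{10},$$

which is the $1$-norm version of [15, (20)]. Positivity follows as in Lemma 4.1, and the induction of Theorem 4.1 runs from this point at the cost of one extra step. We make no claim under the weaker condition $\sigma<1/\sqrt2$, which appears in [15, Lemma 4.7] but is not needed for the main theorem there.

## 5. Numerical illustration

The analysis determines the number $K$ of iterations almost exactly. Assume the hypotheses of Theorem 4.1, with the default $\vartheta$. Summing the components of (6) and using (3) gives $e^Tu_+\ge n$. Together with (10) and the definition of $\eta^0$, this yields

$$n\eta^k\le(x^k)^Tw^k<\left(n+\tfrac1{10}\right)\eta^k\qquad(k\ge0).$$

The stopping rule then implies $n\eta^K<\varepsilon<\left(n+\frac1{10}\right)\eta^{K-1}$. Put $L=\log(n\eta^0/\varepsilon)/|\log(1-\vartheta)|$. Taking logarithms and using $n\ge2$, we obtain

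$$L<K<L+1+\frac1{10n\vartheta}=L+1+\frac6{5\sqrt n}<L+2.\tag{11}$$

**Example 5.1:** Take any $M$ and $G$ as in Section 2, and set $b=Me$ and $r=e-Ge$. Then $(e,0,e)$ is strictly feasible. Table 1 lists the values for this start, with $\varepsilon=10^{-4}$ and the default $\vartheta$. They are evaluated from the formulas and do not come from computer runs.

**Table 1.** Iteration counts for Example 5.1.

| $n$ | $K$, by (11) | Bound (8) | Bound of [15, Lemma 4.7] |
|---|---|---|---|
| $4$ | 249 or 250 | 255 | 273 |
| $100$ | 1651 or 1652 | 1658 | 1664 |
| $10000$ | 22096 or 22097 | 22105 | 22106 |

**Comment 1:** By (11), the order of the bound cannot be improved for the default $\vartheta$. The much smaller counts reported in [15] were obtained with $\vartheta\ge0.2$, outside the range of both the theorem there and Theorem 4.1.

## 6. Conclusion

We reproved the complexity theorem of [15] for the same algorithm, starting point and parameters. The argument is one cycle of two estimates: the update of $\eta$ raises $\|xw/\eta-e\|$ from at most $\frac1{10}$ to at most $\frac29$, and the Newton step brings it back below $\frac1{10}$, even in the $1$-norm. Strict feasibility and the bound on the duality gap both follow from the second estimate.
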